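# Global Asymptotics of Non-Convex M-Estimators via a Gordon Inequality for Haar Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For rotationally invariant designs, State Evolution (SE) describes the iterates of Vector Approximate Message Passing (VAMP) even when the loss or the penalty is non-convex. It does not say whether those iterates minimize anything. We answer this question with a sharp analogue of Gordon's escape theorem for Haar orthogonal matrices, valid for arbitrary sets. It bounds the optimal value of a non-convex M-estimation problem from below by the minimum of a three-variable potential, for every spectrum. We show that this minimum is exactly the limiting value of an explicit relaxation of the problem.

Suppose that SE converges to the unique minimizer of the potential. If the replicon condition holds, VAMP converges to the *global* minimizer of the original problem, whose empirical law is therefore given by SE. If it fails, as it does when a proximal operator jumps, the iterates do not converge. Their running average does converge, has strictly smaller risk, and globally minimizes the relaxation.

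## 1 Introduction

After a singular value decomposition, many regression problems with a rotationally invariant design take the form

$$\min_{x\in\mathbb R^n}\ \mathcal F(x),\qquad \mathcal F(x)=\frac1n\sum_{i=1}^nF_1(x_i,w_{1i})+\frac1n\sum_{i=1}^nF_2\big((U^\top x)_i,w_{2i}\big).\tag{1}$$

Here $U$ is a Haar orthogonal matrix, and $w_1,w_2$ carry the signal, the noise and the singular values. Examples include least squares with an $\ell_0$ or minimax concave penalty, and ridge-regularized regression with the Cauchy loss.

Liu, Adhikari and Pandit [1] proved that VAMP [2] has a State Evolution for such problems even when a proximal operator is discontinuous. Their link to (1) is that a fixed point of VAMP, if one is reached, is a stationary point. This leaves two questions. When does SE describe the M-estimator itself, that is, the global minimizer? And when the iterates do not settle, what is the algorithm optimizing?

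For Gaussian designs, global optimality can be certified by Gordon's inequality [3], which needs no convexity. To our knowledge, no sharp counterpart was available for (1). We prove one and use it to address both questions.

**Main contributions.**

- First, we prove a Gordon inequality for Haar matrices (Theorem 1). In particular, if two subsets of the sphere have normalized Gaussian widths $a$ and $b$ with $a^2+b^2\le1-\varepsilon$, then a random rotation of one misses the other, except with exponentially small probability. The constant $1$ is optimal, and the sets are arbitrary.
- Second, we bound $\min\mathcal F$ from below by the minimum of a potential $\Phi$. We also identify that minimum as the exact limiting value of a relaxed objective $\mathcal T\le\mathcal F$ (Theorem 2). Both $F_1$ and $F_2$ may be non-convex, and no stability condition is needed.
- Third, we determine what VAMP computes when its SE converges to the unique minimizer of $\Phi$ (Theorem 3). Its running average asymptotically minimizes $\mathcal T$. Under the replicon condition, its iterates converge to the global minimizer of $\mathcal F$.

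We treat scalar coordinates, which is the case $d=1$ of [1]. When the replicon condition fails, we obtain only a lower bound on $\min\mathcal F$.

**Related work.** The closest result is that of Vilucchio, Dandi, Pirio Rossignol, Gerbelot and Krzakala [5]. They prove the replica-symmetric formula for non-convex generalized linear models with i.i.d. Gaussian design, Lipschitz proximal operators and a strict replicon condition. We borrow their plan of matching a comparison bound with a message passing algorithm, which goes back to [6]. Montanari and Saeed [7] study non-convex Gaussian problems through their critical points.

For Haar matrices, the approximate kinematic formula [8] gives the threshold of Theorem 1 for two convex cones. Bounds for rotated convex bodies with non-sharp constants appear in [9]. Convex regression is treated in [10] for row-orthogonal designs and in [11] for general spectra. The preprint [12] determines the free energy of the orthogonally invariant Ising model.

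SE with discontinuous denoisers is established in [1, 13]. The correlation map that governs convergence of the iterates is due to Bolthausen [14], and [15] relates it to the de Almeida–Thouless condition for VAMP. Similar maps are classical for chaotic neural networks [16]. Our relaxation is in the spirit of the TAP free energy at zero temperature [17].

**Organization of the paper.** Section 2 fixes notation. Section 3 recalls VAMP and introduces $\Phi$ and $\mathcal T$. Section 4 gives applications. Section 5 states the main results and Section 6 proves them.

## 2 Preliminaries

### 2.1 Notation

For $x,x'\in\mathbb R^n$ we write $\langle x\rangle=\frac1n\sum_ix_i$, $\langle x,x'\rangle=\frac1n\sum_ix_ix_i'$ and $\|x\|^2=\langle x,x\rangle$. The Euclidean product and norm are $x\cdot x'$ and $|x|$. Scalar functions act entrywise, and we often suppress their argument $w$.

The two *sides* of (1) are indexed by $\ell\in\{1,2\}$. We put $\ell'=3-\ell$, $U_1=U^\top$ and $U_2=U$. The letters $Z,Z'$ denote standard Gaussian variables, independent of everything else unless stated otherwise.

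**Assumption 1 (Data).** The rows of $w_\ell$ are deterministic and lie in a closed subset of a Euclidean space. Their first coordinates form a vector $s_\ell$ with $\|s_\ell\|=1$, the direction of the signal. Their empirical law converges weakly to the law of a variable $W_\ell$ with first coordinate $S_\ell$. There is a continuous function $H(w)\ge1+|s|$ with $\langle H(w_\ell)^2\rangle\to\mathbb EH(W_\ell)^2<\infty$. The matrix $U$ is Haar distributed subject to $U^\top s_1=s_2$.

Random data are covered by conditioning, as in [1].

For vectors $v$ on side $\ell$, we write $v\Rightarrow V$ if $\langle\psi(w_\ell,v)\rangle\to\mathbb E\psi(W_\ell,V)$ in probability for every continuous $\psi$ with $|\psi|\le C(H(w)^2+|v|^2)$. This convergence extends to those $\psi$ that are continuous at $(W_\ell,V)$ almost surely. Limits in $n$ are in probability and are always taken before limits in the iteration number. Where measurability is in doubt, $\mathbb P$ means outer probability.

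### 2.2 Proximal operators

For $\gamma>0$, define the Moreau envelope

$$M_\ell(r,\gamma,w)=\min_x\Big\{F_\ell(x,w)+\frac\gamma2(x-r)^2\Big\},$$

and let $G_\ell(r,\gamma,w)$ be a measurable choice of minimizer.

**Assumption 2 (Problem structure).** Each $F_\ell$ is jointly lower semicontinuous with values in $[0,\infty]$. Each $M_\ell$ is continuous, and $M_\ell(0,1,w)\le CH(w)^2$. The function $F_2$ is finite and continuous, with

$$|F_2(x,w)-F_2(x',w)|\le C\big(H(w)+|x|+|x'|\big)|x-x'|.\tag{2}$$

Thus $F_1$ may be discontinuous or encode hard constraints.

Comparing with the minimizer at $(0,1,w)$ shows that $M_\ell$ and $G_\ell^2$ are at most $C(r^2+H(w)^2)$, locally uniformly in $\gamma$. The set of minimizers is monotone in $r$, so it is a single point for all but countably many $r$. At such points $G_\ell$ is jointly continuous, because limits of minimizers are minimizers. The function $F_\ell(G_\ell)=M_\ell-\frac\gamma2(G_\ell-r)^2$ is continuous at the same points and also has quadratic growth.

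### 2.3 Gordon's inequality

**Lemma 1** (Gordon [3]; see also [4])**.** *Let $\mathsf G\in\mathbb R^{k\times n}$, $b\in\mathbb R^k$ and $g\in\mathbb R^n$ have independent $\mathcal N(0,1/n)$ entries. For every compact $\mathcal K\subset\mathbb R^n\times\mathbb R^k$,*

$$\mathbb P\big(\exists(x,y)\in\mathcal K:\ \mathsf Gx=y\big)\le2\,\mathbb P\big(\exists(x,y)\in\mathcal K:\ \big|y-|x|b\big|\le g\cdot x\big).$$

This is the Gaussian min-max inequality applied to $\min_{(x,y)\in\mathcal K}\max_{|v|=1}v\cdot(\mathsf Gx-y)$.

## 3 The Vector Approximate Message Passing Algorithm

### 3.1 The iteration and its State Evolution

We count half-steps, so that even times $t$ belong to side $\ell=1$ and odd times to side $\ell=2$. VAMP starts from $\gamma_0>0$ and $r_0=\rho_0s_1+\sigma_0z_0$, where $z_0$ is an independent standard Gaussian vector. The uninformative choice $\rho_0=0$ is allowed. The iteration is

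$$x_t=G_\ell(r_t,\gamma_t),\qquad r_{t+1}=U_\ell\frac{x_t-\alpha_tr_t}{1-\alpha_t},\qquad\gamma_{t+1}=\gamma_t\frac{1-\alpha_t}{\alpha_t}.\tag{3}$$

Here $\alpha_t$ is the jump-corrected Onsager term of [1]. It is the mean derivative at $r_t$ of $G_\ell$ smoothed by a Gaussian kernel, whose bandwidth tends to zero sufficiently slowly with $n$. The running average on side 1 is

$$\bar x_T=\frac1T\sum_{j<T}x_{2j}.$$

The SE starts from $\bar\gamma_0=\gamma_0$ and sets

$$R_t=\rho_tS_\ell+\sigma_tZ,\qquad X_t=G_\ell(R_t,\bar\gamma_t,W_\ell),\qquad\bar\alpha_t=\frac{\mathbb E[ZX_t]}{\sigma_t},\qquad\bar\gamma_{t+1}=\bar\gamma_t\frac{1-\bar\alpha_t}{\bar\alpha_t}.$$

It defines $\rho_{t+1}$, $\sigma_{t+1}$ and a function $h_t$ by

$$\frac{X_t-\bar\alpha_tR_t}{1-\bar\alpha_t}=\rho_{t+1}S_\ell+\sigma_{t+1}h_t(Z,W_\ell),\qquad\mathbb E[S_\ell h_t]=0,\quad\mathbb Eh_t^2=1.\tag{4}$$

The choice of $\bar\alpha_t$ gives $\mathbb E[Zh_t]=0$.

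### 3.2 The potential and the fixed points of SE

**Definition 1 (Potential).** For $u=(m,\omega_1,\omega_2)\in\mathbb R\times[0,\infty)^2$, let $\Phi=\Phi_1+\Phi_2$, where

$$\Phi_\ell(u)=\sup_{\rho\in\mathbb R,\ \sigma,\gamma>0}\Big\{\mathbb EM_\ell(\rho S_\ell+\sigma Z,\gamma,W_\ell)-\frac\gamma2\big[(m-\rho)^2+(\omega_\ell-\sigma)^2+\omega_{\ell'}^2\big]\Big\}.\tag{5}$$

Put $\mathcal E(L)=\min_{|u|\le L}\Phi(u)$. The minimum exists because $\Phi$ is lower semicontinuous.

Call a pair of functions $(\varphi_1,\varphi_2)$ *balanced* if, for some $m\in\mathbb R$ and $\omega_1,\omega_2\ge0$,

$$\varphi_\ell(Z,W_\ell)=mS_\ell+\omega_\ell Z+\omega_{\ell'}h^{(\ell)}(Z,W_\ell),\qquad\mathbb E[S_\ell h^{(\ell)}]=\mathbb E[Zh^{(\ell)}]=0,\quad\mathbb E(h^{(\ell)})^2\le1.\tag{6}$$

Consider an SE fixed point $(\rho_\ell^*,\sigma_\ell^*,\gamma_\ell^*)_{\ell=1,2}$ with $\sigma_\ell^*,\gamma_\ell^*>0$. Let $X_\ell^*$ be its outputs. Its Onsager terms are $\alpha_\ell^*=\gamma_\ell^*/(\gamma_1^*+\gamma_2^*)$. Set

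$$u^*=(m^*,\omega_1^*,\omega_2^*)=\big(\alpha_1^*\rho_1^*+\alpha_2^*\rho_2^*,\ \alpha_1^*\sigma_1^*,\ \alpha_2^*\sigma_2^*\big).$$

**Proposition 1 (Value of a fixed point).** *The pair $(X_1^*,X_2^*)$ is balanced, with parameters $u^*$ and with $\mathbb E(h^{(\ell)})^2=1$. Moreover $\Phi_\ell(u^*)=\mathbb EF_\ell(X_\ell^*,W_\ell)$, and the supremum in (5) is attained at $(\rho_\ell^*,\sigma_\ell^*,\gamma_\ell^*)$.*

*Proof.* Solving (4) for $X_\ell^*$ and using $1-\alpha_\ell^*=\alpha_{\ell'}^*$ gives (6). At $u^*$, the square bracket in (5) therefore equals $\mathbb E(X_\ell^*-\rho S_\ell-\sigma Z)^2$. By the definition of $M_\ell$, the expression in braces is at most $\mathbb EF_\ell(X_\ell^*,W_\ell)$, with equality at the fixed point. ∎

For a balanced pair, define the *correlation maps*

$$C_\ell(c)=\mathbb E\big[h^{(\ell)}(Z,W_\ell)\,h^{(\ell)}(Z',W_\ell)\big]\quad\text{when }\mathbb EZZ'=c,\qquad P=C_2\circ C_1.$$

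By Hermite expansion, these are power series with nonnegative coefficients whose sum is at most one. Let $q_1$ be the smallest fixed point of $P$ in $[0,1]$, and let $q_2=C_1(q_1)$.

At an SE fixed point, $P$ is a probability generating function. Its mean is the *replicon index*

$$\kappa=P'(1)=\frac{\operatorname{Var}(G_1')\operatorname{Var}(G_2')}{(\alpha_1^*\alpha_2^*)^2},$$

where the derivatives are evaluated at the SE inputs. The *replicon condition* is $\kappa\le1$. A variance is read as $+\infty$ if $G_\ell$ has no square-integrable weak derivative. This happens whenever $G_\ell$ has a jump with positive probability.

### 3.3 The relaxed objective

We work in a ball $\|x\|\le L$ of arbitrary fixed radius. If $\mathcal F$ has quadratic growth, this restriction is inactive for large $L$.

A *perturbation* is a family $\zeta=(\zeta_i)_{i\le n}$ of functions with $\mathbb E\zeta_i(Z)=0$. Its variance and its width are

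$$V(\zeta)=\langle\mathbb E\zeta(Z)^2\rangle,\qquad\omega(\zeta)=\langle\mathbb EZ\zeta(Z)\rangle.$$

**Definition 2 (Relaxed objective).** For $\|x\|\le L$, let

$$\mathcal T(x)=\inf_{\zeta^1,\zeta^2}\ \big\langle\mathbb EF_1(x+\zeta^1(Z))\big\rangle+\big\langle\mathbb EF_2(U^\top x+\zeta^2(Z))\big\rangle,$$

where the infimum is over perturbations satisfying

$$\max\{V(\zeta^1),V(\zeta^2)\}\le\min\big\{\omega(\zeta^1)^2+\omega(\zeta^2)^2,\ L^2-\|x\|^2\big\}.\tag{7}$$

Thus the two sides may be randomized and need agree only in the mean, provided the added noise is close enough to Gaussian. The function $\mathcal T$ depends only on the observed problem, and not on the prior or on SE. Taking $\zeta^\ell=0$ gives $\mathcal T\le\mathcal F$. If $F_1$ and $F_2$ are convex, Jensen's inequality gives $\mathcal T=\mathcal F$.

## 4 Applications to Non-Convex M-Estimators

### 4.1 Penalized least squares

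Consider a linear model with signal $x^\circ=\rho^\circ s_1$, independent Gaussian noise of variance $\nu^2>0$, and a right-rotationally invariant design with bounded singular values $d_i$. Then $F_1$ is the penalty, and

$$F_2(x,w)=\tfrac12\big(d(\rho^\circ s-x)+\xi\big)^2,\qquad w=(s,d,\xi).$$

The limits $S_2,D,\Xi$ of these three coordinates are independent. Put $X^\circ=\rho^\circ S_1$ and

$$\eta(\gamma)=\mathbb E\frac\gamma{D^2+\gamma},\qquad\tilde\gamma=\gamma\,\frac{1-\eta(\gamma)}{\eta(\gamma)}.$$

Define $\phi(\omega)=\sup_{\sigma,\gamma>0}j(\omega,\sigma,\gamma)$, where

$$j(\omega,\sigma,\gamma)=\mathbb EM_1(X^\circ+\sigma Z,\tilde\gamma)-\frac{\tilde\gamma}2(\omega-\sigma)^2-\frac\gamma2\omega^2+\frac{\nu^2}2\eta(\gamma).$$

For every spectrum, the optimality hypothesis of Theorem 3 can be checked on this function of one variable.

**Proposition 2 (A one-dimensional certificate).** *Consider an SE fixed point with $|u^*|<L$. If $\omega_1^*$ is the unique minimizer of $\phi$ on $[0,L]$, then $u^*$ is the unique minimizer of $\Phi$ on $\{|u|\le L\}$.*

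We verify the certificate analytically for the row-orthogonal design studied in [1], when it is close to square.

**Proposition 3 (Sparse regression).** *Let $D\sim\mathrm{Bernoulli}(\beta)$, and let $X^\circ$ be Bernoulli–Gaussian. Let $F_1$ be either $\lambda\mathbb 1\{x\ne0\}$ or a minimax concave penalty for which $F_1+x^2/2$ is strongly convex. Fix $\rho_0$, $\sigma_0>0$, $\gamma_0=1$ and a large $L$.*

*For all $\beta<1$ close enough to $1$, Assumption 3 below holds and $u^*$ is the unique minimizer of $\Phi$ on the ball. Moreover, $\kappa<1$ for the minimax concave penalty and $\kappa=\infty$ for the $\ell_0$ penalty.*

Both propositions are proved in Appendix A. The design has a kernel, so both objectives are non-convex.

For the minimax concave penalty, Theorem 3 shows that VAMP finds the global minimizer. For the $\ell_0$ penalty, it shows that the running average minimizes $\mathcal T$. The limiting law of the average is that of $\bar G(X^\circ+\sigma_1^*\sqrt{q_1}Z)$, where $\bar G$ is hard thresholding convolved with $\mathcal N(0,(1-q_1)\sigma_1^{*2})$. Averaging therefore both smooths the threshold and lowers the effective noise.

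### 4.2 Robust regression

For ridge-regularized regression with a non-convex Lipschitz loss, we use the reduction of [1, Section 4.2] with the two sides exchanged. Then $F_2$ is the loss, and $F_1(x,w)=\lambda x^2/(2d^2)$, read as the constraint $x=0$ when $d=0$.

For the Cauchy loss, $H^2$ need only grow logarithmically in the response. Assumptions 1 and 2 therefore allow Cauchy noise, and Theorem 2 applies for every spectrum.

## 5 Large-System Limit

For a nonempty compact set $K$ of pairs $(x_1,x_2)$ with $\|x_1\|=\|x_2\|=1$, define its *joint width*

$$\mathfrak w(K)=\mathbb E\max_{(x_1,x_2)\in K}\big(\langle g_1,x_1\rangle^2+\langle g_2,x_2\rangle^2\big)^{1/2},$$

where $g_1,g_2$ are independent standard Gaussian vectors. For a product set, Gaussian concentration shows that $\mathfrak w^2$ is the sum of the two squared normalized widths, up to $o(1)$.

### 5.1 Assumptions

The following assumption is needed only for statements about VAMP.

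**Assumption 3 (Convergence of SE).** For all $t$ we have $\bar\alpha_t\in(0,1)$ and $\sigma_t>0$. On each side, $(\rho_t,\sigma_t,\bar\gamma_t)$ converges to $(\rho_\ell^*,\sigma_\ell^*,\gamma_\ell^*)$, with $\sigma_\ell^*,\gamma_\ell^*>0$. None of the functions $h_t$ and $h^{(\ell)}$ is a function of $W_\ell$ alone, and $P$ is not the identity.

An initialization at a fixed point is allowed. The conclusions below about $\mathcal F$ therefore do not require that the fixed point be reachable in practice.

### 5.2 Main results

**Theorem 1 (Gordon inequality for Haar matrices).** *For every $\varepsilon>0$ there are $C,c>0$ with the following property. If $U$ is Haar distributed on $O(n)$ and $\mathfrak w(K)^2\le1-\varepsilon$, then*

$$\mathbb P\big(\exists x:\ (x,U^\top x)\in K\big)\le Ce^{-cn}.$$

The threshold cannot be raised. The unit spheres of two subspaces of dimensions $an$ and $bn$ have $\mathfrak w^2\to a+b$, and they meet after every rotation if $a+b>1$.

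To state the theorem as a comparison, let $U$ be Haar distributed conditionally on the restriction of $U^\top$ to a subspace $\mathcal V_1$ of bounded dimension. Put $\mathcal V_2=U^\top\mathcal V_1$, and let $x_\ell^\perp$ be the projection of $x_\ell$ on $\mathcal V_\ell^\perp$. Call $(x_1,x_2)$ *$\varepsilon$-admissible* if

$$U^\top(x_1-x_1^\perp)=x_2-x_2^\perp,\qquad\|x_1^\perp\|=\|x_2^\perp\|,\qquad\sum_\ell\langle g_\ell,x_\ell^\perp\rangle^2\ge(1-\varepsilon)\|x_1^\perp\|^2.\tag{8}$$

The only random objects in (8) are the vectors $g_1$ and $g_2$.

**Corollary 1 (Comparison).** *For every set $K\subset\mathbb R^n\times\mathbb R^n$,*

$$\mathbb P\big(\exists x:\ (x,U^\top x)\in K\big)\le\mathbb P\big(K\text{ contains an }\varepsilon\text{-admissible pair}\big)+Ce^{-cn},$$

*where $C$ and $c$ depend only on $\varepsilon$ and $\dim\mathcal V_1$.*

Taking $K$ to be a sublevel set gives a lower bound for any objective, separable or not.

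**Theorem 2 (Optimal value).** *Let Assumptions 1 and 2 hold, and take all infima over $\|x\|\le L$.*

*(a) For every $e<\mathcal E(L)$, we have $\inf\mathcal F\ge\inf\mathcal T\ge e$ with probability tending to one.*

*(b) If $\mathcal E$ is finite and left-continuous at $L$, then $\inf\mathcal T\to\mathcal E(L)$.*

Since $\mathcal E$ is monotone, left-continuity fails for at most countably many $L$. For convex problems, part (b) is the exact limit of $\inf\mathcal F$.

**Theorem 3 (What VAMP minimizes).** *Let Assumptions 1–3 hold, let $|u^*|<L$, and put*

$$V^*=\omega_1^{*2}(1-q_1)+\omega_2^{*2}(1-q_2).$$

*Then $V^*>0$ if and only if $\kappa>1$. The following hold as $n\to\infty$ and then $j,T\to\infty$.*

*(a) The running average satisfies $\mathcal T(\bar x_T)\le\Phi(u^*)+o(1)$ and*

$$\bar x_T\Rightarrow\mathbb E_{Z'}\,G_1\Big(\rho_1^*S_1+\sigma_1^*\big(\sqrt{q_1}Z+\sqrt{1-q_1}Z'\big),\gamma_1^*,W_1\Big).$$

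*Moreover, for every signal $x^\circ=\rho^\circ s_1$,*

$$\|x_{2j+2}-x_{2j}\|^2\to2V^*,\qquad\|x_{2j}-x^\circ\|^2-\|\bar x_T-x^\circ\|^2\to V^*.$$

*(b) If $u^*$ minimizes $\Phi$ on $\{|u|\le L\}$, then $\mathcal T(\bar x_T)-\inf\mathcal T\to0$. If in addition $\kappa\le1$, then $\mathcal F(x_{2j})$ and $\min_{\|x\|\le L}\mathcal F$ both converge to $\Phi(u^*)$.*

*(c) If $u^*$ is the unique minimizer and $\kappa\le1$, then every global minimizer $\hat x$ of $\mathcal F$ on the ball satisfies $\|\hat x-x_{2j}\|\to0$. In particular, $\hat x\Rightarrow X_1^*$.*

## 6 Proofs of the Main Results

### 6.1 Proof of Theorem 1

We impose the constraint $x_2=U^\top x_1$ in slices of $\delta n$ equations. A thin slice of a Haar matrix is nearly Gaussian, so Lemma 1 applies to it. What remains is a problem of the same kind in lower dimension. We show that each slice reduces the joint width as long as that width is below one.

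In this subsection we rescale so that $K$ consists of pairs of Euclidean unit vectors and Gaussian entries have variance $1/n$. Let $\delta>0$ be small. An event is *likely* if it fails with probability at most $Ce^{-cn}$, where $C$ and $c$ depend only on $\delta$. Constants in $O(\cdot)$ are absolute.

Write $U=O_1^\top O_2$ with $O_1,O_2$ independent and Haar. The constraint becomes $O_1x_1=O_2x_2$. Let $A_\ell$ be the first $k=\lfloor\delta n\rfloor$ rows of $O_\ell$, and let $B_\ell=B_\ell(A_\ell)$ complete $A_\ell$ to an orthogonal matrix. The remaining rows of $O_\ell$ are $O_\ell'B_\ell$, where $O_1',O_2'$ are independent Haar matrices of size $n-k$, independent of $A_1,A_2$. Define

$$K'=\bigg\{\frac{(B_1x_1,B_2x_2)}{\sqrt{1-|\xi|^2}}:\ (x_1,x_2)\in K,\ \ A_1x_1=A_2x_2=\xi,\ \ \big||\xi|^2-\delta\big|\le\delta^2\bigg\}.$$

The matrix $O_1$ is independent of $U$. If $K$ meets the graph of $U^\top$, select a point of intersection as a function of $U$. It is then likely that $\big||A_1x_1|^2-\delta\big|\le\delta^2$. Writing $\pi(K)$ for the probability in Theorem 1, with $\pi(\emptyset)=0$, we obtain

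$$\pi(K)\le\mathbb E\,\pi(K')+Ce^{-cn}.\tag{9}$$

**Lemma 2 (One slice).** *There is an absolute constant $C_0$ with the following property. If $\omega\in[0,1]$ and*

$$\mathfrak w(K)^2<\omega^2+\delta(1-\omega^2)-C_0\delta^{3/2},$$

*then it is likely that $K'$ is empty or $\mathfrak w(K')<\omega$.*

*Proof.* Let $E_0$ be the event that $K'\ne\emptyset$ and $\mathfrak w(K')\ge\omega$.

*Step 1: a point correlated with two random directions.* Draw independent Gaussian vectors $g_1,g_2$. Put $\theta_\ell=g_\ell/|g_\ell|$, $c_\ell=\theta_\ell\cdot x_\ell$ and $\chi=c_1^2+c_2^2$.

On $E_0$, choose a triple $(x_1,x_2,\xi)$ as in the definition of $K'$ that maximizes $\sum_\ell(B_\ell g_\ell\cdot B_\ell x_\ell)^2$. By concentration, this sum is likely at least

$$(1-\delta)(1-k/n)\,\omega^2-O(\delta^2).$$

Given $A_1,A_2$, the vectors $A_\ell g_\ell$ are independent of this choice. So it is likely that $|A_\ell g_\ell\cdot\xi|\le\delta^2$, $|A_\ell g_\ell|\le2\sqrt\delta$ and $\big||g_\ell|-1\big|\le\delta^2$. Note that $g_\ell\cdot x_\ell=B_\ell g_\ell\cdot B_\ell x_\ell+A_\ell g_\ell\cdot\xi$.

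*Step 2: passage to Gaussian matrices.* By the polar decomposition, $\mathsf G_\ell=T_\ell A_\ell$ has independent $\mathcal N(0,1/n)$ entries when $T_\ell$ is the square root of an independent Wishart matrix. It is likely that $\|T_\ell-I\|_{\rm op}\le2\sqrt\delta$ [18]. Put $a_\ell=\mathsf G_\ell\theta_\ell$ and $y_\ell=\mathsf G_\ell x_\ell=T_\ell\xi$. Together with Step 1, this gives

$$|\xi|^2=\delta+O(\delta^2),\qquad|y_\ell-\xi|=O(\delta),\qquad|a_\ell\cdot\xi|=O(\delta^{3/2}),\qquad\chi\ge(1-2\delta)\omega^2-O(\delta^2).\tag{10}$$

Fix the constants in (10). Let $E_1$ be the event that some tuple $(x_1,x_2,\xi,y_1,y_2)$ with $(x_1,x_2)\in K$ satisfies (10) and $\mathsf G_\ell x_\ell=y_\ell$ for both $\ell$. We have shown that $\mathbb P(E_0)\le\mathbb P(E_1)+Ce^{-cn}$.

*Step 3: comparison.* Condition on $g_1,g_2,a_1,a_2$. The tuples satisfying (10) then form a fixed compact set. Moreover,

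$$\mathsf G_\ell x_\ell=c_\ell a_\ell+\mathsf G_\ell'(x_\ell-c_\ell\theta_\ell),$$

where $\mathsf G_1',\mathsf G_2'$ are fresh Gaussian matrices. Apply Lemma 1 to $\mathsf G_1'$ with $\mathsf G_2'$ fixed, and then to $\mathsf G_2'$. This gives $\mathbb P(E_1)\le4\,\mathbb P(E_2)$, where $E_2$ is the event that some tuple satisfies (10) and

$$\Big|y_\ell-c_\ell a_\ell-\sqrt{1-c_\ell^2}\,b_\ell\Big|\le g_\ell'\cdot(x_\ell-c_\ell\theta_\ell),\qquad\ell=1,2.\tag{11}$$

Here $b_\ell\in\mathbb R^k$ and $g_\ell'\in\mathbb R^n$ are fresh Gaussian vectors.

*Step 4: the event $E_2$ forces $K$ to be wide.* It is likely that $a_1,a_2,b_1,b_2$ have Gram matrix $\delta I+O(\delta^2)$, and that $|g_\ell'\cdot\theta_\ell|\le\delta^2$. By (10) and Cauchy–Schwarz,

$$\begin{aligned}\sum_\ell\Big|\xi-c_\ell a_\ell-\sqrt{1-c_\ell^2}\,b_\ell\Big|^2&=4\delta-2\,\xi\cdot\sum_\ell\sqrt{1-c_\ell^2}\,b_\ell+O(\delta^{3/2})\\&\ge\delta\big(4-2\sqrt{2-\chi}\big)-O(\delta^{3/2}).\end{aligned}$$

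Each norm on the left is $O(\sqrt\delta)$. Replacing $\xi$ by $y_\ell$ therefore changes its square by $O(\delta^{3/2})$. By (11),

$$\sum_\ell\big[(g_\ell\cdot x_\ell)^2+(g_\ell'\cdot x_\ell)^2\big]\ge\chi+\delta\big(4-2\sqrt{2-\chi}\big)-O(\delta^{3/2}).\tag{12}$$

The left side of (12) is the maximum, over two angles $\vartheta_1,\vartheta_2$, of $\sum_\ell\big((\cos\vartheta_\ell\,g_\ell+\sin\vartheta_\ell\,g_\ell')\cdot x_\ell\big)^2$. For fixed angles, the two vectors here are again independent and Gaussian. Concentration and a finite net of angles show that the left side is likely at most $\mathfrak w(K)^2+\delta^2$ on all of $K$.

The right side of (12) increases with $\chi$. Insert the bound on $\chi$ from (10), and put $\tau=\sqrt{2-\omega^2}$. We get

$$\mathfrak w(K)^2\ge\omega^2+\delta(2\tau^2-2\tau)-O(\delta^{3/2}).$$

Now $2\tau^2-2\tau=(\tau^2-1)+(\tau-1)^2\ge1-\omega^2$, so this contradicts the hypothesis if $C_0$ is large. Hence $E_2$ has exponentially small probability, and so does $E_0$. ∎

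To prove Theorem 1, choose $\delta$ with $C_0\sqrt\delta<\varepsilon/2$. If $\mathfrak w(K)^2\le v\le1-\varepsilon$, then Lemma 2 applies with $\omega^2=\max\{v-\delta\varepsilon/2,0\}$. When $\omega=0$, it says that $K'$ is likely empty. So after at most $1+2/(\delta\varepsilon)$ slices the set is likely empty. The dimension remains a positive fraction of $n$ throughout, and iterating (9) finishes the proof. ∎

*Proof of Corollary 1.* Discard the pairs that violate one of the first two conditions in (8), since they are neither feasible nor admissible. If a remaining pair has $x_1^\perp=0$, it is admissible and there is nothing to prove.

Otherwise let $\hat K$ be the closure of the set of pairs $(x_1^\perp,x_2^\perp)$, normalized to unit length in $\mathcal V_1^\perp\times\mathcal V_2^\perp$. The matrix $U^\top$ is a uniformly random isometry between these two spaces. If $\mathfrak w(\hat K)^2\le1-\varepsilon/2$, apply Theorem 1. If not, concentration shows that $K$ contains an $\varepsilon$-admissible pair with probability at least $1-Ce^{-cn}$. ∎

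### 6.2 Proof of Theorem 2(a)

Write $\lambda=(\rho_\ell,\sigma_\ell,\gamma_\ell)_{\ell=1,2}$, and let $J(u,\lambda)$ be the sum of the two expressions in braces in (5). By compactness, there are $e'>e$ and a finite set $\Lambda$ such that $\max_{\lambda\in\Lambda}J(u,\lambda)\ge e'$ for all $|u|\le L$.

Let $K$ be the set of pairs $(x_1,x_2)$ that admit perturbations satisfying (7), with $x=x_1$, and

$$\sum_\ell\big\langle\mathbb EF_\ell(x_\ell+\zeta^\ell(Z))\big\rangle<e.$$

Apply Corollary 1 with $\mathcal V_\ell=\operatorname{span}(s_\ell)$. It suffices to show that, for small $\varepsilon$, with high probability $K$ contains no $\varepsilon$-admissible pair.

Suppose it contains one. Put

$$m=\langle s_\ell,x_\ell\rangle,\qquad Q=\|x_1^\perp\|^2+\max_\ell V(\zeta^\ell),\qquad\Omega_\ell^2=\langle g_\ell,x_\ell^\perp\rangle^2+\omega(\zeta^\ell)^2.$$

By (7) and (8), we have $m^2+Q\le L^2$ and $\Omega_1^2+\Omega_2^2\ge(1-\varepsilon)Q$. Choose $\omega_\ell\in[0,\Omega_\ell]$ with $\omega_1^2+\omega_2^2=(1-\varepsilon)Q$, and let $u=(m,\omega_1,\omega_2)$. Set

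$$\Gamma_\ell=\frac{\langle g_\ell,x_\ell^\perp\rangle\,g_\ell+\omega(\zeta^\ell)Z}{\Omega_\ell},$$

or $\Gamma_\ell=g_\ell$ if $\Omega_\ell=0$. The definition of the Moreau envelope gives, for any $(\rho,\sigma,\gamma)$,

$$\big\langle\mathbb EF_\ell(x_\ell+\zeta^\ell)\big\rangle\ge\big\langle\mathbb EM_\ell(\rho s_\ell+\sigma\Gamma_\ell,\gamma)\big\rangle-\frac\gamma2\big[(m-\rho)^2+Q+\sigma^2-2\sigma\Omega_\ell\big]-o(1).\tag{13}$$

The error comes from $\|g_\ell\|\to1$ and $\langle g_\ell,s_\ell\rangle\to0$, and it is uniform over the pair.

The array $\Gamma_\ell$ has the form $\cos\vartheta\,g_\ell+\sin\vartheta\,Z$. By the law of large numbers, the first term on the right of (13) converges to $\mathbb EM_\ell(\rho S_\ell+\sigma Z,\gamma,W_\ell)$, uniformly in $\vartheta$. Sum (13) over $\ell$, use $\Omega_\ell\ge\omega_\ell$, and take the best $\lambda\in\Lambda$ for $u$. This gives $e>e'-C\varepsilon-o(1)$, which is impossible for small $\varepsilon$. ∎

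### 6.3 State Evolution across iterations

We need SE with jumps on both sides, so we include a short version of the conditioning argument of [2, 14].

A *query* is a product $U_\ell v$. After finitely many queries, let $\mathcal V_\ell$ be the span of $s_\ell$, the queries made from side $\ell$, and the answers received on side $\ell$. Given the past, $U$ is Haar distributed conditionally on its action on these spaces [2, Lemma 4].

Orthonormalize each new query against $\mathcal V_\ell$. If it already lies in $\mathcal V_\ell$, use any new direction instead. The answer is uniform on the unit sphere of $\mathcal V_{\ell'}^\perp$, so it is within $o(1)$ of a standard Gaussian vector independent of the past. Let $\mathcal Q_\ell$ and $\mathcal N_\ell$ be the spans of the orthonormalized queries and answers on side $\ell$. Then we have an orthogonal decomposition

$$\mathcal V_\ell=\operatorname{span}(s_\ell)\oplus\mathcal N_\ell\oplus\mathcal Q_\ell,\qquad U_\ell\mathcal Q_\ell=\mathcal N_{\ell'}.\tag{14}$$

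The law of large numbers is uniform over bounded linear combinations of finitely many Gaussian vectors. It gives the following property.

**(G)** Any vectors in $\mathcal N_\ell$ whose Gram matrix converges, however they are chosen, converge in the sense of $\Rightarrow$ to a centered Gaussian vector with that covariance. The limit is independent of $W_\ell$ and of any external Gaussian vectors.

**Lemma 3 (State Evolution).** *Let $h_t(z,w)$ be continuous at $(Z,W_\ell)$ almost surely, with $|h_t|\le C(|z|+H(w))$, $\mathbb Eh_t^2=1$ and $\mathbb E[Zh_t]=\mathbb E[S_\ell h_t]=0$. Start from an independent standard Gaussian vector $z_0$, and let $z_{t+1}=U_\ell h_t(z_t,w_\ell)$.*

*Then $z_t$ is within $o(1)$ of $\mathcal N_\ell$ for $t\ge1$. On each side, $(z_t)_t\Rightarrow(Z_t)_t$, a centered Gaussian process of unit variance that is independent of $W_\ell$. Its correlations satisfy*

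$$c_{0,t'}=0\quad(t'>0),\qquad c_{t+1,t'+1}=\mathbb E\big[h_t(Z_t,W_\ell)\,h_{t'}(Z_{t'},W_\ell)\big].\tag{15}$$

*Under Assumption 3, the same holds for VAMP with $z_t=(r_t-\rho_ts_\ell)/\sigma_t$, and $z_{t+1}=U_\ell h_t(z_t,w_\ell)+o(1)$.*

*Proof.* Fix the total number of steps and induct on $t$. By (G), the limiting inner product of $h_t(z_t,w_\ell)$ with any unit vector in $\mathcal N_\ell$ is a multiple of $\mathbb E[Zh_t]=0$. Its inner product with $s_\ell$ also vanishes.

The vector $h_t(z_t,w_\ell)$ is queried, so it lies in $\mathcal V_\ell$ and hence within $o(1)$ of $\mathcal Q_\ell$. By (14), $z_{t+1}$ is within $o(1)$ of $\mathcal N_{\ell'}$. Since $U_\ell$ preserves inner products, (G) gives the joint law and (15).

For VAMP, the induction also shows that $\gamma_t\to\bar\gamma_t$. At any fixed bandwidth, $\alpha_t$ converges to $\mathbb E[ZG_\ell(\rho_tS_\ell+\sigma Z,\bar\gamma_t)]/\sigma$, where $\sigma^2$ is $\sigma_t^2$ plus the kernel variance. This expression is continuous in $\sigma$. A slowly vanishing bandwidth therefore gives $\alpha_t\to\bar\alpha_t$, as in [1].

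By the almost sure joint continuity of $G_\ell$, the query in (3) equals $\rho_{t+1}s_\ell+\sigma_{t+1}h_t(z_t,w_\ell)+o(1)$. The same induction then applies. ∎

### 6.4 The occupation measure is an allowed perturbation

**Lemma 4 (Averaging).** *Let $(\varphi_1,\varphi_2)$ be balanced, with $\mathbb E\varphi_\ell^2<L^2$ and with the continuity and growth required in Lemma 3. Suppose that on each side $(z_t,x_t)_t\Rightarrow(Z_t,X_t)_t$, where $(Z_t)$ is a centered Gaussian process of unit variance independent of $W_\ell$. Suppose that $\langle F_\ell(x_t)\rangle\to\mathbb EF_\ell(X_t)<\infty$. Assume further that, as $t\ne t'$ tend to infinity on side $\ell$,*

$$c_{t,t'}\to q_\ell,\qquad\mathbb E\big(X_t-\varphi_\ell(Z_t)\big)^2\to0,\qquad\mathbb EF_\ell(X_t)\to\mathbb EF_\ell(\varphi_\ell),$$

*and that*

$$z_{t+1}=U_\ell\Big(h^{(\ell)}(z_t)+\sqrt{1-\mathbb E(h^{(\ell)})^2}\;\xi_t\Big)+o(1)\tag{16}$$

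*for independent standard Gaussian vectors $\xi_t$. Then*

$$\bar x_T\Rightarrow\mathbb E_{Z'}\,\varphi_1\big(\sqrt{q_1}Z+\sqrt{1-q_1}Z'\big),\qquad\mathcal T(\bar x_T)\le\mathbb EF_1(\varphi_1)+\mathbb EF_2(\varphi_2)+o(1).$$

*Proof.* *The averages agree.* For even $t$, equations (6) and (16) give

$$U^\top x_t-x_{t+1}=\omega_1U^\top(z_t-z_{t+2})+\big(\text{fixed multiples of }U^\top\xi_t\text{ and }\xi_{t+1}\big)+o(1).\tag{17}$$

On averaging, the first term telescopes and the noise terms vanish. So $U^\top\bar x_T$ is within $o(1)$ of the running average on side 2.

*The law of a coordinate over time.* Fix a side. Since $c_{t,t'}\to q_\ell$, the Cesàro means of $(Z_t)$ converge in $L^2$ to a Gaussian variable $N$ of variance $q_\ell$. The variables $Z_t-N$ are asymptotically independent of $N$ and of each other, with variance $1-q_\ell$.

Let $\mu_T$ be the empirical law of the first $T$ variables $X_t$ on this side. Let $\mu$ be the conditional law of $\varphi_\ell(N+\sqrt{1-q_\ell}\,Z)$ given $(N,W_\ell)$. A second-moment computation gives $\mu_T\psi\to\mu\psi$ in $L^2$ for every bounded continuous $\psi$. The variables $X_t^2$ are uniformly integrable, so the Wasserstein-2 distance from $\mu_T$ to $\mu$ tends to zero in mean square. Taking means proves the first claim.

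*The perturbations.* For each coordinate $i$, choose a nondecreasing function $\zeta_i^\ell$ such that the running average plus $\zeta_i^\ell(Z)$ has the empirical law of the $T$ values $(x_t)_i$. The cost of this perturbation is exactly the time average of $\langle F_\ell(x_t)\rangle$.

Variance and width are continuous in the Wasserstein-2 distance. Using (6) and $C_\ell(q_\ell)=q_{\ell'}$, we find

$$V(\zeta^\ell)\to\mathbb E\varphi_\ell^2-\big(m^2+\omega_1^2q_1+\omega_2^2q_2\big)\le\omega_1^2(1-q_1)+\omega_2^2(1-q_2).\tag{18}$$

A monotone coupling maximizes covariance, so

$$\omega(\zeta^\ell)\ge\mathbb E\big[Z\varphi_\ell(N+\sqrt{1-q_\ell}\,Z)\big]-o(1)=\omega_\ell\sqrt{1-q_\ell}-o(1).$$

Thus the first constraint in (7) holds up to $o(1)$. The second holds strictly, because $\mathbb E\varphi_\ell^2<L^2$.

*Exact feasibility.* Write $\zeta^\ell$ as $\omega(\zeta^\ell)Z$ plus an orthogonal residual of norm $p_\ell$. The first constraint in (7) says that $p_1\le\omega(\zeta^2)$ and $p_2\le\omega(\zeta^1)$.

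Raise the coefficient of $Z$ in $\zeta^2$ to $\max\{\omega(\zeta^2),p_1\}$, and shrink its residual to norm $\min\{p_2,\omega(\zeta^1)\}$. Finally, recenter side 2 at $U^\top\bar x_T$. These changes leave side 1 untouched and are $o(1)$ in mean square. By (2), they change the cost by $o(1)$. ∎

### 6.5 Proof of Theorem 2(b)

Fix $u$ with $|u|<L$ and $\Phi(u)<\infty$. By part (a) and left-continuity, it suffices to show that $\inf\mathcal T\le\Phi(u)+o(1)$.

*A balanced pair of nearly optimal cost.* In the variables $\mathbf p=(a,b,\gamma)=(\gamma\rho,\gamma\sigma,\gamma)$, the expression in braces in (5) is

$$\psi(\mathbf p)=\mathbb E\min_x\Big\{F_\ell(x)+\frac\gamma2x^2-(aS_\ell+bZ)x\Big\}+am+b\omega_\ell-\frac\gamma2|u|^2.$$

For $b,\gamma>0$, the minimizer $X$ is almost surely unique. Hence $\psi$ is differentiable, with

$$\nabla\psi=\Big(m-\mathbb ES_\ell X,\ \ \omega_\ell-\mathbb EZX,\ \ \tfrac12(\mathbb EX^2-|u|^2)\Big),\qquad\mathbb EF_\ell(X)=\psi-\mathbf p\cdot\nabla\psi.\tag{19}$$

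Since $\psi\le\Phi_\ell(u)<\infty$, the function $\psi+\epsilon(\log b+\log\gamma-|\mathbf p|^2/2)$ has an interior maximizer. Comparison with $\mathbf p=(0,1,1)$ gives $\epsilon|\mathbf p|^2=O(1)$ there, so $\epsilon\mathbf p\to0$ as $\epsilon\downarrow0$. Stationarity gives $\nabla\psi=\epsilon\mathbf p-\epsilon(0,1/b,1/\gamma)$. By (19), the corresponding variable $X=X^{(\ell)}$ satisfies

$$\mathbb ES_\ell X=m+o(1),\quad\mathbb EZX\ge\omega_\ell-o(1),\quad\mathbb EX^2\le|u|^2+o(1),\quad\mathbb EF_\ell(X)\le\Phi_\ell(u)+2\epsilon.$$

It follows that the part of $X^{(\ell)}$ orthogonal to $S_\ell$ and $Z$ has norm at most $\mathbb EZX^{(\ell')}+o(1)$.

Modify $X^{(2)}$ as in the last step of Lemma 4, and give it the same signal coefficient as $X^{(1)}$. This produces a balanced pair $(\varphi_1,\varphi_2)$ with $\varphi_1=X^{(1)}$ and $\mathbb E\varphi_\ell^2<L^2$. By (2), its cost is at most $\Phi(u)+o(1)$ as $\epsilon\downarrow0$.

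*An iteration that realizes the pair.* Define $z_t$ by (16) without the error term, and put $x_t=\varphi_\ell(z_t)$. Lemma 3 applies once the vectors $\xi_t$ are appended to the side information.

For $t\ne t'$, equation (15) reads $c_{t+1,t'+1}=C_\ell(c_{t,t'})$. Thus $c_{2j,t'}=P^j(0)$ for even $t'>2j$, and this increases to $q_1$. On the other side, the correlations converge to $q_2$. Lemma 4 now completes the proof. ∎

### 6.6 Proof of Theorem 3

Assumption 3 and dominated convergence give $h_t\to h^{(\ell)}$ and $X_t\to X_\ell^*$ in $L^2$, as functions of $(Z,W_\ell)$. They also give $\mathbb EF_\ell(X_t)\to\mathbb EF_\ell(X_\ell^*)$.

The generating function $P$ is not the identity, so $q_1<1$ exactly when $\kappa>1$. This proves the assertion about $V^*$. Furthermore,

$$|P^k(c)-P^k(0)|\le P^k(|c|)-P^k(0).$$

Hence $P^k\to q_1$ uniformly on $[-1,1]$ when $\kappa\le1$, and uniformly on compact subsets of $(-1,1)$ when $\kappa>1$.

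**Convergence of the correlations.** We show that $c_{t,t'}\to q_\ell$ as $t\ne t'$ tend to infinity. Write (15) as $c_{t+1,t'+1}=C_{t,t'}(c_{t,t'})$. The maps $C_{t,t'}$ converge uniformly to $C_\ell$. So for each fixed $k$ and even $t,t'$,

$$c_{t+2k,t'+2k}=P^k(c_{t,t'})+o(1).$$

This settles the case $\kappa\le1$. For $\kappa>1$, we must also keep $|c_{t,t'}|$ away from $1$.

Put $p_0=0$ and $p_{t+1}=C_{t,t}(p_t)$. Induction, with Cauchy–Schwarz applied to the Hermite coefficients, gives $|c_{t,t'}|\le\sqrt{p_tp_{t'}}$ for $t\ne t'$. Each $p_t$ is less than $1$, because every $h_t$ depends on $Z$.

Choose $p\in(q_1,1)$, so that $P(p)<p$. For large even $t$, the increasing convex map $P_t=C_{t+1,t+1}\circ C_{t,t}$ satisfies $P_t(p)<p$ and $P_t(1)=1$. Therefore $P_t(c)\le\max\{c,p\}$ on $[0,1]$. It follows that $\sup_jp_{2j}<1$, as required.

**Proof of (a).** Lemma 4 and Proposition 1 give the limiting law and the bound on $\mathcal T(\bar x_T)$.

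By (6), $\|x_{2j}\|^2\to|u^*|^2$. Both $\langle x_{2j},x_{2j+2}\rangle$ and $\|\bar x_T\|^2$ converge to $|u^*|^2-V^*$. Both $\langle s_1,x_{2j}\rangle$ and $\langle s_1,\bar x_T\rangle$ converge to $m^*$. The two remaining identities follow. ∎

**Proof of (b).** The first claim follows from (a) and Theorem 2(a).

If $\kappa\le1$, then $\|z_t-z_{t+2}\|\to0$. Equation (17), which has no noise terms for VAMP, gives $\|U^\top x_{2j}-x_{2j+1}\|\to0$. By (2), $\mathcal F(x_{2j})\to\Phi(u^*)$. Since $|u^*|<L$, these iterates lie in the ball. Theorem 2(a) supplies the matching lower bound. ∎

**Proof of (c).** We apply the comparison conditionally on the run of VAMP.

Suppose the claim fails. Then there are $\delta>0$ and even times $t=t_k\to\infty$ such that, for arbitrarily large $n$, some minimizer is at distance at least $\delta$ from $x_t$ with probability at least $\delta$.

Condition on the run up to $r_{t+2}$, and use Corollary 1 with the spaces (14). By (b), with probability at least $\delta/2$ there is a $(1/k)$-admissible pair $(v_1,v_2)$ in the ball with

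$$\langle F_1(v_1)\rangle+\langle F_2(v_2)\rangle\le\Phi(u^*)+1/k,\qquad\|v_1-x_t\|\ge\delta.\tag{20}$$

Property (G) also holds for $\mathcal N_\ell^+=\mathcal N_\ell\oplus\operatorname{span}(g_\ell^\perp)$. Choose $n=n_k$ so large, and a realization so typical, that the errors in (G) and Lemma 3 vanish as $k\to\infty$. We pass to subsequences along which all bounded scalars converge.

*The pair has the order parameters of the fixed point.* Write the projection of $v_\ell$ on $\mathcal N_\ell^+$ as $\Omega_\ell\Gamma_\ell$, with $\Omega_\ell\ge0$ and $\|\Gamma_\ell\|=1$. Put $m=\langle s_\ell,v_\ell\rangle$ and $Q=\|v_\ell\|^2-m^2$. These do not depend on $\ell$.

By (8) and (14), the projection of $v_1$ on $\mathcal Q_1$ has the same norm as the projection of $v_2$ on $\mathcal N_2$. Admissibility therefore gives $Q\le\Omega_1^2+\Omega_2^2$ in the limit. Choose $\omega_\ell\in[0,\Omega_\ell]$ with $\omega_1^2+\omega_2^2=Q$.

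By (G), inequality (13) holds with these $\Gamma_\ell$ and with $\zeta^\ell=0$. Combined with (20), it gives $\Phi(m,\omega_1,\omega_2)\le\Phi(u^*)$. By uniqueness, $(m,\omega_1,\omega_2)=u^*$.

*The pair consists of proximal outputs.* Put $y_\ell=\rho_\ell^*s_\ell+\sigma_\ell^*\Gamma_\ell$. By Proposition 1 and (20), inequality (13) is asymptotically an equality at the fixed-point parameters. Thus

$$\Big\langle F_\ell(v_\ell)+\frac{\gamma_\ell^*}2(v_\ell-y_\ell)^2-M_\ell(y_\ell,\gamma_\ell^*)\Big\rangle\to0.$$

The integrand is nonnegative and lower semicontinuous, and the limit of $y_\ell$ has a density given $W_\ell$. So in every weak limit of the empirical laws, $v_\ell=G_\ell(y_\ell,\gamma_\ell^*)$ almost surely. No second moment is lost, because $\|v_\ell\|^2\to|u^*|^2=\mathbb E(X_\ell^*)^2$. Hence

$$v_\ell=m^*s_\ell+\omega_\ell^*\Gamma_\ell+\omega_{\ell'}^*h^{(\ell)}(\Gamma_\ell)+o(1).\tag{21}$$

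*Their inputs are those of VAMP.* Let $c_1=\lim\langle\Gamma_1,z_t\rangle$ and $c_2=\lim\langle\Gamma_2,z_{t+1}\rangle$. Since $z_{t+1}\in\mathcal V_2$, admissibility gives

$$\langle v_2,z_{t+1}\rangle=\langle v_1,Uz_{t+1}\rangle=\langle v_1,h^{(1)}(z_t)\rangle+o(1).$$

By (21) and (G), this says $\omega_2^*c_2=\omega_2^*C_1(c_1)$. The same argument with $z_{t+2}=z_t+o(1)$ gives $c_1=C_2(c_2)$.

So $c_1$ is a fixed point of $P$ in $[-1,1]$. Since $\kappa\le1$, this forces $c_1=1$. Equation (21) then gives $\|v_1-x_t\|\to0$, which contradicts (20). The limiting law of $\hat x$ follows from Lemma 3. ∎

## 7 Conclusion

Theorem 1 gives Haar matrices a sharp comparison inequality that needs no convexity. With it, SE becomes a statement about optimization. When SE reaches the minimizer of the potential, VAMP solves the relaxed problem through its running average. Under the replicon condition it solves the original non-convex problem as well.

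Two questions are not addressed here. One is the extension to vector-valued rows, which calls for a matrix version of Theorem 1. The other is the size of the gap between $\min\mathcal F$ and $\inf\mathcal T$ when $\kappa>1$, where replica symmetry breaking is expected.

## Appendix A. Proofs for Penalized Least Squares

*Proof of Proposition 2.* A direct computation gives

$$\mathbb EM_2(\rho S_2+\sigma Z,\gamma)=\frac\gamma2\big(1-\eta(\gamma)\big)\big[(\rho-\rho^\circ)^2+\sigma^2\big]+\frac{\nu^2}2\eta(\gamma).$$

Maximizing (5) on side 2 over $(\rho,\sigma)$, at fixed $\gamma$, therefore yields

$$\frac{\tilde\gamma}2\big[(m-\rho^\circ)^2+\omega_2^2\big]-\frac\gamma2\omega_1^2+\frac{\nu^2}2\eta(\gamma).$$

Use the parameters $(\rho^\circ,\sigma,\tilde\gamma)$ on side 1. The terms in $m$ and $\omega_2$ then cancel, so $\Phi(u)\ge\phi(\omega_1)$.

The SE step on side 2 has Onsager term $\eta(\gamma)$, and it returns $\rho=\rho^\circ$ and precision $\tilde\gamma$. By Proposition 1, it follows that

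$$\Phi(u^*)=j(\omega_1^*,\sigma_1^*,\gamma_2^*)=\phi(\omega_1^*).$$

Hence $u^*$ minimizes $\Phi$, and every minimizer $u$ has $\omega_1=\omega_1^*$. For such a $u$, the parameters $(\rho^\circ,\sigma_1^*,\gamma_1^*)$ attain $\Phi_1(u)$. The gradient in (19) then vanishes, which gives $m=m^*$ and $|u|=|u^*|$. So $u=u^*$. ∎

*Proof of Proposition 3.* *Convergence of SE.* For both penalties, $G_1$ is odd and nonlinear. It satisfies $0\le G_1(r)\le r$ for $r\ge0$, and $G_1(r)=r$ for large $r$. Its input is a mixture of centered Gaussians, so Gaussian integration by parts gives $\bar\alpha_t\in(0,1)$.

The step on side 2 maps $(\rho,\sigma^2,\gamma)$ to

$$\Big(\rho^\circ,\ \ \frac{\nu^2}\beta+\frac{1-\beta}\beta\big[(\rho-\rho^\circ)^2+\sigma^2\big],\ \ \frac{\beta\gamma}{1-\beta+\gamma}\Big).$$

The step on side 1 is smooth near $(\rho^\circ,\nu^2,1)$, because $G_1$ is piecewise affine with smoothly varying pieces. For $\beta$ near $1$, one full iteration therefore sends the initial point into a small neighbourhood of $(\rho^\circ,\nu^2,1)$, on which it is a contraction.

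Both extrinsic functions depend on $Z$ when $\beta<1$, and $P(0)>0$ because $\nu>0$. So Assumption 3 holds. The replicon index is

$$\kappa=\frac{1-\beta}\beta\cdot\frac{\operatorname{Var}(G_1')}{(1-\alpha_1^*)^2}.$$

This is $O(1-\beta)$ for the minimax concave penalty, whose proximal operator is Lipschitz near $\gamma=1$. It is infinite for hard thresholding.

*The certificate at $\beta=1$.* Put $\Omega(\sigma)=\mathbb E[ZG_1(X^\circ+\sigma Z,1)]$. Since $G_1$ is monotone and nonconstant, $\Omega'>0$. Also $0<\Omega(\sigma)<\sigma$ and $\Omega(\infty)=\infty$.

At $\beta=1$ we have $\tilde\gamma=1$ and $\partial_\sigma j=\omega-\Omega(\sigma)$. Maximizing over $\gamma$ contributes $\frac12(\nu-\omega)_+^2$. Hence

$$\phi'(\omega)=\Omega^{-1}(\omega)-\max\{\omega,\nu\}.$$

So $\phi$ has the unique minimizer $\omega^\circ=\Omega(\nu)<\nu$, and $\phi''(\omega^\circ)>0$. At this point, the supremum over $(\sigma,\gamma)$ is a nondegenerate interior maximum.

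*The certificate near $\beta=1$.* By the implicit function theorem, that maximum persists as a local maximum for $(\omega,\beta)$ near $(\omega^\circ,1)$. Its value $\tilde\phi_\beta\le\phi$ is strictly convex in $\omega$ on a fixed neighbourhood of $\omega^\circ$.

The point $(\omega_1^*,\sigma_1^*,\gamma_2^*)$ is critical for $j$. Indeed, it maximizes $j$ over $(\sigma,\gamma)$, and $\partial_\omega j=\gamma_1^*\sigma_1^*-(\gamma_1^*+\gamma_2^*)\omega_1^*=0$. Thus $\omega_1^*$ is the unique minimizer of $\tilde\phi_\beta$ on the neighbourhood, and $\tilde\phi_\beta(\omega_1^*)=\phi(\omega_1^*)$.

On the rest of $[0,L]$, compactness gives finitely many choices of $(\sigma,\gamma)$ that keep $\phi$ a fixed amount above its minimum at $\beta=1$. The same choices work for nearby $\beta$. Proposition 2 completes the proof. ∎
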